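# The Computational Complexity of the Housing Market with Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the number of house types at which competitive equilibrium in Quinzii's housing market becomes hard to compute. Each agent owns a house, and her utility depends only on the house and money she ends up with. We assume that utility is continuous and strictly increasing in money, and that a fixed sum compensates for any change of house. With five types of houses and utilities given by polynomial-time algorithms, finding an $\varepsilon$-equilibrium is PPAD-complete. This holds even for 48 agents who share one utility function and differ only in their endowments. With at most four types and any number $n$ of agents, we find an $\varepsilon$-equilibrium in time polynomial in $n$ and $\log(1/\varepsilon)$. The same threshold separates polylogarithmic from polynomial query complexity in $1/\varepsilon$. This answers a question of Lock, Qiu and Teytelboym, who proved hardness in a model that permits externalities and non-monotone preferences.

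## 1 Introduction

Consider agents who each own a house and may trade it for another. Two versions of this market have classical efficient algorithms: the one without money (Shapley and Scarf, 1974) and the one with quasilinear utility (Shapley and Shubik, 1971). Once agents experience income effects, equilibria still exist (Quinzii, 1984; Gale, 1984), but the existence proofs are topological.

Lock, Qiu and Teytelboym (2024) showed that finding an approximate equilibrium in Gale's model is PPAD-complete, even for three agents with identical preferences. In that model an agent's demand can be an almost arbitrary function of the whole price vector. She may be attracted by a high price, or choose between two houses according to the price of one that she neither owns nor wants. Their reduction uses this freedom to draw a two-dimensional Sperner coloring directly in price space. They asked whether hardness persists for utility functions that are monotone in money and free of externalities, as in Quinzii's model.

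In this paper we show that it does, and we find exactly how many different houses it takes. Two houses have the same *type* if all agents regard them as identical. Throughout, utilities are continuous and strictly increasing in money, and one unit of money compensates for any change of house. The last condition plays the role of Gale's price bound. We call the resulting problem MonotoneHousing.

- **Five types are hard.** The problem is PPAD-complete with five types and any fixed number $n\ge 48$ of agents, even if their preferences are identical (Theorem 4.3).
- **Four types are easy.** With at most four types and any number of agents, the problem can be solved in polynomial time (Theorem 5.6).

Our hard markets are special instances of the problem of Lock et al., so the first result extends their PPAD-hardness to a much smaller class of preferences. It uses more agents than theirs. The second result shows that some increase is unavoidable unless PPAD is tractable, since a market with at most four agents has at most four types.

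We use the same two computational models as Lock et al. In the *white-box model*, utilities are polynomial-time algorithms that return exact rational values. In the *black-box model* they are oracles, and we count the queries of a deterministic algorithm. In both, $\varepsilon$ is written in binary. Table 1 summarizes the results. If the number of types may grow, hardness also holds for a constant $\varepsilon$ and an explicitly listed piecewise-linear utility function (Theorem 4.4).

| Model | At most 4 types, any $n$ | 5 types, fixed $n\ge48$ |
|---|---|---|
| white-box | polynomial time | PPAD-complete |
| black-box | $\operatorname{poly}(n,\log\frac1\varepsilon)$ | $\Omega(\varepsilon^{-1/5})$ and $O(\varepsilon^{-1})$ |

*Table 1: The complexity of MonotoneHousing.*

The obstacle to proving hardness is that a market with few agents is described by a few monotone functions of one variable. We store a Sperner coloring in a function of one variable by reading it along a spiral. Four equations, built from medians and maxima, then compare consecutive turns of the spiral, and a market with five types enforces these equations. The algorithm exploits a fact special to four types: after a perturbation of supply, equilibria satisfy one of polynomially many systems of indifference equations, and each system is essentially one-dimensional. This lets us find planes that avoid all perturbed equilibria and bisect the price space along them.

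Our work is connected to three lines of research. The first concerns unit-demand markets with income effects. When buyers do not own houses, equilibrium prices form a lattice (Demange and Gale, 1985). Alaei et al. (2016) study their computation, and Arunachaleswaran et al. (2019) place piecewise-linear rent division in PPAD $\cap$ PLS. Our hardness comes from ownership, which makes an agent's wealth depend on a price. Manjunath and Tamura (2026) study existence when owners face binding budget constraints, which our assumptions rule out.

The second is cake cutting with few agents. For monotone Lipschitz valuations, Hollender and Rubinstein (2023) give an efficient algorithm for four agents. Mackenzie and Suzuki (2026) give one for five, and prove PPAD-completeness for thirteen agents with additive valuations. Their reduction is the closest in spirit to ours, as it also encodes a planar fixed-point problem in univariate functions. From this literature we borrow interpolation on a grid (Hollender and Rubinstein, 2023), bisection guided by a topological index (Deng et al., 2012), and the rounding of fractional demand by a matching (Igarashi and Meunier, 2021).

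The third is the study of PPAD-complete problems suited to reductions. We rely on 2D-Sperner (Chen and Deng, 2009) and Pure-Circuit (Deligkas et al., 2022).

**Organization.** Section 2 defines the market and an intermediate object that we call a rank system. Section 3 turns rank systems into markets. Section 4 proves the hardness results, and Section 5 proves the upper bounds. Section 6 lists open questions.

**The PPAD complexity class.** PPAD consists of the total search problems that reduce in polynomial time to EndOfLine (Papadimitriou, 1994). We treat our assumptions on utilities as a promise on the input.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e^j$ for the $j$-th unit vector, and $\Delta_2=\operatorname{conv}\{e^1,e^2,e^3\}$. An unmarked norm $\|\cdot\|$ is the maximum norm. To *truncate* a number to an interval is to replace it by the nearest point of the interval.

## 2 The housing market and rank systems

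### 2.1 The housing market

There are $n$ agents, and agent $i$ owns house $i$. House $i$ has type $h(i)$, there are $m$ types, and $s_j$ houses have type $j$. Agent $i$ has utility $u^i(j,t)$ for a house of type $j$ together with a net transfer of $t\in\mathbb R$. For all $i,j,k$ we assume that

1. $u^i(j,\cdot)$ is continuous and strictly increasing;
2. $u^i(j,t)<u^i(k,t+1)$ for all $t$.

We refer to these as assumptions (i) and (ii). Agents have *identical preferences* if $u^i(j,t)=U(j,w_i+t)$ for a common function $U$ and cash endowments $w_i$.

At prices $q\in\mathbb R^n$, agent $i$ *demands* the houses $k$ that maximize $u^i(h(k),q_i-q_k)$. By (ii), she never demands a house that costs at least one unit more than another. In particular, a cash endowment of one unit is always enough.

Following Lock et al., an *$\varepsilon$-equilibrium* is a pair $(q,\pi)$, with $\pi$ a permutation of $[n]$, such that each agent $i$ demands $\pi(i)$ at some prices $q^i$ with $\|q-q^i\|_1\le\varepsilon$.

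> **MonotoneHousing**
>
> **Input:** A parameter $\varepsilon\in(0,\frac14)$, the types of the houses, and utility functions satisfying (i) and (ii).
>
> **Output:** An $\varepsilon$-equilibrium.

To view this market in Gale's model, let $P^i_0=\mathbb R^n$, and let $P^i_k$ be the set of prices with $\min_l q_l=0$ at which $i$ demands $k$. These sets are closed, the sets $P^i_1,\dots,P^i_n$ cover the boundary of the positive orthant, and $P^i_k$ contains no point with $q_k\ge1$. These are Gale's three assumptions. Every approximate equilibrium for these preference sets is an $\varepsilon$-equilibrium in our sense.

### 2.2 Rank systems

**Definition 2.1.** A *rank system* has variables $p_1,\dots,p_d$ and an integer bound $H\ge3$. Each variable $p_j$ comes with a list of $\ell_j\ge1$ *terms*, a *rank* $r_j\in[\ell_j]$, and a constant $K_j$. A term in list $j$ has the form $f(p_k)$ with $k\ne j$, where

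- $f:\mathbb R\to[-H,H]$ is $K_j$-Lipschitz, and
- $t-f(t)$ is strictly increasing in $t$.

We write $\rho_j(p)$ for the $r_j$-th largest value in list $j$, counted with multiplicity. The equations of the system are $p_j=\rho_j(p)$ for $j\in[d]$.

Maxima, minima and medians are all special cases. The second condition on $f$ holds if $f$ is nonincreasing or $\frac12$-Lipschitz.

## 3 The reduction from rank systems to MonotoneHousing

We represent each variable by the price of a type, measured against an additional type $0$. A term $f(p_k)$ in list $j$ is represented by owners of type $k$ who are willing to pay a premium of $f(p_k)$ for type $j$.

**Theorem 3.1.** Given a rank system, we can construct in polynomial time a market with $d+1$ types and identical preferences that has the following property. If
$$\kappa_j:=120H(K_j+1)\varepsilon\le1\quad\text{for all }j,$$
then every $\varepsilon$-equilibrium yields, in polynomial time, a vector $p$ with $|p_j-\rho_j(p)|\le\kappa_j$ for all $j$.

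If $p_j$ is the argument of $a_j$ terms, the number of agents can be any integer that is at least $\sum_j(2\ell_j+|2a_j-2r_j+1|)$. Each utility query needs at most two evaluations of terms.

*Proof.* **The agents.** The types are $0,1,\dots,d$, and there are three kinds of agents.

- For each term $f(p_k)$ in list $j$ there are two *bidders*. Each owns a house of type $k$ and has *target* $j$ and *premium* $f$.
- If the bidders own more than $2r_j-1$ houses of type $j$, there is one *buyer* for each surplus house. She owns a house of type $0$ and has target $j$ and constant premium $f=2H$.
- If the bidders own fewer, there is one *seller* for each missing house. She owns a house of type $j$, has no target, and has $f=0$. We may also add any number of sellers who own type $0$.

If $b_j$ buyers have target $j$, then $s_j=2r_j-1+b_j$. There is at least one buyer, because $\sum_j2\ell_j>\sum_j(2r_j-1)$, so type $0$ is present. An agent with premium $f$ has utility
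$$
v(l,t)=\begin{cases}t-f(t)&\text{if }l=0,\\ t&\text{if }l\text{ is her target},\\ t-6H&\text{otherwise.}\end{cases}
$$

**Identical preferences.** Let $W=20H$. The rescaled utility $v^i(l,Wt)/W$ of agent $i$ is strictly increasing and lies within $0.3$ of $t$. Give her cash $w_i=5i$, and set
$$U(l,w_i+t)=w_i+v^i(l,Wt)/W\qquad\text{for }|t|\le2 .$$
Interpolate linearly between these intervals, and continue with slope one beyond the first and the last. The gaps have length one, so $U$ is strictly increasing. It also satisfies $|U(l,z)-z|\le0.3$. Hence (i) and (ii) hold.

In an $\varepsilon$-equilibrium every house is demanded at nearby prices. By (ii), all price differences are therefore below $1+\varepsilon$ at $q$ and below $1+2\varepsilon<2$ at each $q^i$. So only transfers in $[-2,2]$ are compared. Multiplying prices by $W$ gives a $\gamma$-equilibrium $(q,\pi)$ for the utilities $v^i$, where $\gamma=W\varepsilon$.

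**Prices of types.** An agent demands only cheapest houses within a type. Thus two houses of the same type differ in price by at most $\gamma$. Pick one house of each type $j$, and let $p_j$ be its price minus the price of the house picked for type $0$. Then $q^i_i-q^i_k$ is within $3\gamma$ of $p_{h(i)}-p_{h(k)}$ for all $i,k$.

An agent with target $j$ has $(K_j+1)$-Lipschitz utilities. Her assigned type is therefore optimal at $p$ up to an error of $6\gamma(K_j+1)=\kappa_j\le1$. A seller's error is at most $6\gamma\le1$. After subtracting $p_{h(i)}$, the utilities of agent $i$ at $p$ are
$$-f(p_{h(i)})\ \text{ for type }0,\qquad -p_j\ \text{ for her target }j,\qquad -p_l-6H\ \text{ for any other type }l .$$

**The assignment.** First, every agent receives type $0$ or her target. Otherwise some type $l$ has $-p_l-6H\ge-2H-1$, so a cheapest type $j$ has $p_j\le-3H$. Every agent with target $j$ then prefers $j$ to all other types by at least $2H>1$. There are $2\ell_j+b_j>s_j$ such agents, a contradiction.

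Second, every buyer receives her target $j$. Otherwise $p_j\ge2H-1>H+1$, so no bidder receives type $j$. Fewer than $b_j$ houses of type $j$ are then assigned, a contradiction.

It follows that exactly $2r_j-1$ bidders receive type $j$. They represent at least $r_j$ terms of list $j$, each with value at least $p_j-\kappa_j$. The other $2(\ell_j-r_j)+1$ bidders with target $j$ receive type $0$. They represent at least $\ell_j-r_j+1$ terms, each with value at most $p_j+\kappa_j$. Hence $|p_j-\rho_j(p)|\le\kappa_j$. ∎

## 4 PPAD-hardness of MonotoneHousing

We first build a hard rank system with four variables. We then give a shorter reduction that uses many variables and constant precision.

### 4.1 Reducing from the 2D-Sperner problem

Subdivide $\Delta_2$ regularly into $N^2$ triangular cells. A *Sperner coloring* gives each vertex $v$ a color $c(v)\in\{1,2,3\}$ such that $v_{c(v)}>0$.

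> **2D-Sperner**
>
> **Input:** An integer $N$ in binary and a Sperner coloring $c$.
>
> **Output:** A cell whose vertices have three different colors.

This problem is PPAD-complete (Chen and Deng, 2009). Deterministic algorithms need $\Omega(N)$ queries to $c$ (Crescenzi and Silvestri, 1998).

**The spiral.** Let $z^1=(0,-3)$, $z^2=(2,1)$ and $z^3=(-2,1)$. Every point on the boundary of the triangle $\operatorname{conv}\{z^1,z^2,z^3\}$ has norm at least $1$. Define $g:\Delta_2\to\mathbb R^2$ by $g(v)=z^{c(v)}$ at the vertices, extended affinely to each cell. The barycentric coordinates of a point $\xi$ in a cell have the form $\pm N\xi_i+\text{const}$, so $\|g(\xi)-g(\xi')\|\le3N\|\xi-\xi'\|_1$.

Let $\beta(t)$ traverse the boundary of $\Delta_2$ with period $3$, moving linearly through $\beta(0)=e^1$, $\beta(1)=e^2$ and $\beta(2)=e^3$. Let $\omega(t)=\sum_i\beta_i(t)z^i$, and let $o$ be the barycenter of $\Delta_2$. Define
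$$
\Phi(r,t)=\begin{cases}g\big((1-r)o+r\beta(t)\big)&\text{if }0\le r\le1,\\ (2-r)\,g(\beta(t))+(r-1)\,\omega(t)&\text{if }1\le r\le2,\\ \omega(t)&\text{if }r\ge2.\end{cases}
$$
This map is $L$-Lipschitz in each argument, with $L=6N$. Set $R=60L$ and $E=3R$, and define $T(t)=\Phi(t/R,t)$ for $t\ge0$.

**Lemma 4.1.** The map $T$ is $2L$-Lipschitz, satisfies $\|T\|\le3$, and has the following properties.

(a) $\|T(t+3)-T(t)\|\le\frac1{20}$ and $\|T(t)-T(0)\|\le\frac t{60}$.

(b) Its first coordinate is nonnegative on $[E-3,E-\frac32]$ and nonpositive on $[E-\frac32,E]$. Moreover, $T(E-\frac32)=(0,1)$ and $T(E)=(0,-3)$.

(c) From any $t$ with $\|T(t)\|<1$ we can compute a cell with three colors.

*Proof.* The first two claims are immediate from the definition. Part (a) holds because $\Phi$ has period $3$ in $t$ and $\Phi(0,\cdot)$ is constant. Part (b) holds because $T=\omega$ on $[E-3,E]$ and $E$ is a multiple of $3$.

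For (c), the Sperner condition places $g(\beta(t))$ and $\omega(t)$ on a common side of $\operatorname{conv}\{z^1,z^2,z^3\}$. So $\|\Phi(r,t)\|\ge1$ for $r\ge1$. Also $\|g\|\ge1$ on every cell that misses a color. Hence $r=t/R<1$, and any cell containing $(1-r)o+r\beta(t)$ has three colors. ∎

We use two copies of the spiral that stop half a turn apart. Let $T^1(t)$ be the value of $T$ at the truncation of $t$ to $[0,E-\frac32]$. Let $T^2(t)$ be its value at the truncation of $t$ to $[0,E]$. Set
$$\Lambda=3E,\qquad K=4\Lambda L,\qquad (F_1,G_1)=\Lambda T^1,\qquad(F_2,G_2)=\Lambda T^2 .$$
These four functions are $\frac K2$-Lipschitz and bounded in absolute value by $3\Lambda$.

**A median that selects.** Define
$$\mu(\alpha_1,\alpha_2,\gamma)=\operatorname{median}\{\alpha_1,\ \min(\alpha_1,0),\ \alpha_2,\ \max(\alpha_2,0),\ \gamma\}.$$
This function is $1$-Lipschitz and has three further properties.

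- **(M1)** $\mu$ lies between $\alpha_1$ and $\alpha_2$.
- **(M2)** If $\alpha_1\ge0$ then $\mu\ge0$. If $\alpha_2\le0$ then $\mu\le0$.
- **(M3)** If $0<\mu<\gamma$ then $\mu=\alpha_2$. If $\gamma<\mu<0$ then $\mu=\alpha_1$.

For each bound in (M1) and (M2), three of the first four entries satisfy that bound. For (M3), suppose $0<\mu<\gamma$. If $\alpha_2>\mu$, then $\alpha_2$, $\max(\alpha_2,0)$ and $\gamma$ all exceed the median. If $\alpha_2<\mu$, then $\alpha_2$, $\max(\alpha_2,0)$ and $\min(\alpha_1,0)$ are all below it. Both are impossible. The second statement is symmetric.

**The four equations.** Consider the system
$$
\begin{aligned}
a&=\mu(F_1(x),F_2(y),2b), &\qquad x&=\max\{a,\,-b,\,y-3\},\\
b&=\mu(G_1(x),G_2(y),2a), &\qquad y&=\max\{x,\,3-a,\,3+b\}.
\end{aligned}\tag{1}
$$
The two equations on the right make $x$ the norm of $(a,b)$. They also make $y=x$ on one side of a diagonal band and $y=x+3$ on the other. Outside the band, the two readings of the spiral thus agree or are one turn apart. Inside the band they may be unrelated, but there the medians discard one of them.

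**Lemma 4.2.** Suppose $(a,b,x,y)$ satisfies each equation of (1) up to an error of $\delta=1/(2K)$. Let
$$P=\max\{a,-b\},\quad Q=\max\{-a,b\},\quad x^*=\max\{P,Q\},\quad y^*=\max\{P,Q+3\}.$$
Then $\|T^1(x^*)\|<1$ or $\|T^2(y^*)\|<1$.

*Proof.* Substitute the two equations on the right into each other. This shows that $x$ is within $2\delta$ of $\max\{P,x-3,Q\}$, and that $y$ is within $2\delta$ of $\max\{P,y-3,Q+3\}$. As $2\delta<3$, neither maximum is attained by its middle entry. So $|x-x^*|\le2\delta$ and $|y-y^*|\le2\delta$. Define
$$a'=\mu(F_1(x^*),F_2(y^*),2b),\qquad b'=\mu(G_1(x^*),G_2(y^*),2a).$$
Then $|a-a'|$ and $|b-b'|$ are at most $\delta+K\delta\le1$. Note also that
$$x^*=\|(a,b)\|,\qquad x^*\le y^*\le x^*+3,\qquad P-Q=a-b .$$

If $x^*\ge E$, then $T^1(x^*)=(0,1)$ and $T^2(y^*)=(0,-3)$. Property (M2) gives $a'=b'=0$, so $x^*\le1$, a contradiction. Hence $x^*<E$, and
$$\|(a',b')\|\le E+1<\Lambda/2.\tag{2}$$

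Suppose now that $T^1(x^*)$ and $T^2(y^*)$ both have norm at least $1$. By (M1), the point $(a',b')/\Lambda$ lies between them in each coordinate. Together with (2), this gives
$$\|T^1(x^*)-T^2(y^*)\|>\tfrac12.\tag{3}$$
If $x^*\le10$, Lemma 4.1(a) bounds the left side by $\frac{23}{60}$. So $x^*>10$. We distinguish three cases.

*Case 1: $0<a-b<3$.* Then $a$ and $b$ have the same sign, and both exceed $7$ in absolute value. If they are positive, then $0<a'<2b$ and $0<b'<2a$, so (M3) gives $(a',b')=\Lambda T^2(y^*)$. If they are negative, then $2b<a'<0$ and $2a<b'<0$, so $(a',b')=\Lambda T^1(x^*)$. Either conclusion contradicts (2).

*Case 2: $a-b\ge3$.* Then $y^*=x^*$, and (3) forces $x^*>E-\frac32$. By Lemma 4.1(b), $T^1(x^*)=(0,1)$ and $F_2(y^*)\le0$. Now (M2) gives $a'=0$ and $b'\ge0$. Thus $a-b\le2$, a contradiction.

*Case 3: $a-b\le0$.* Then $y^*=x^*+3$, and (3) together with Lemma 4.1(a) forces $x^*>E-3$. By Lemma 4.1(b), $T^2(y^*)=(0,-3)$ and $F_1(x^*)\ge0$. Now (M2) gives $a'=0$ and $b'\le0$. Thus $-1\le a\le b\le1$, contradicting $x^*>10$. ∎

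**Theorem 4.3.** For every fixed $n\ge48$, MonotoneHousing with $n$ agents and five types is PPAD-complete, even with identical preferences. In the black-box model it requires $\Omega(\varepsilon^{-1/5})$ queries.

*Proof.* Membership is Proposition 5.1. For hardness, substitute $a=Kp_1$, $b=-Kp_2$, $x=-p_3$ and $y=p_4$ in (1). This gives
$$
\begin{aligned}
p_1&=\mu\big(F_1(-p_3)/K,\ F_2(p_4)/K,\ -2p_2\big),\\
p_2&=-\mu\big(G_1(-p_3)/K,\ G_2(p_4)/K,\ 2p_1\big),\\
p_3&=\min\{-Kp_1,\ -Kp_2,\ 3-p_4\},\\
p_4&=\max\{-p_3,\ 3-Kp_1,\ 3-Kp_2\}.
\end{aligned}
$$
Write each $\mu$ as a median of five terms, moving the minus sign inside in the second equation. Every term is then a nonincreasing or $\frac12$-Lipschitz function of one other variable. Truncating all terms to $[-H,H]$, with $H=4\Lambda$, gives a rank system with $K_1=K_2=2$ and $K_3=K_4=K$. Its parameters are as follows.

| $j$ | 1 | 2 | 3 | 4 |
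|---|---|---|---|---|
| terms $\ell_j$ | 5 | 5 | 3 | 3 |
| rank $r_j$ | 3 | 3 | 3 | 1 |
| occurrences $a_j$ | 3 | 3 | 5 | 5 |
| buyers $2a_j-2r_j+1$ | 1 | 1 | 5 | 9 |

Theorem 3.1 therefore needs 32 bidders and 16 buyers. Choose $\varepsilon=1/(720HK^2)$. Then $\kappa_1=\kappa_2=\delta/K$ and $\kappa_3=\kappa_4\le\delta$.

We check that truncation has no effect at the point obtained from an $\varepsilon$-equilibrium. It commutes with taking the $r$-th largest value, so it suffices to show that each untruncated right side lies in $[-H,H]$. For the first two equations, (M1) bounds the right side by $3\Lambda/K$ in absolute value. Hence $|a|,|b|\le3\Lambda+1$. The truncated fourth equation gives $y\le H+\delta$, so $\max\{a,-b,y-3\}$ lies in $[-H,H-2]$. Then $x\le H-1$, so $\max\{x,3-a,3+b\}$ lies in $[-H,H]$.

Thus (1) holds up to an error of $\delta$. Lemmas 4.2 and 4.1(c) produce a cell with three colors. All parameters have $O(\log N)$ bits, so the reduction runs in polynomial time.

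Finally, $H=\Theta(N)$ and $K=\Theta(N^2)$, so $\varepsilon=\Theta(N^{-5})$. Each utility query, and the decoding, uses $O(1)$ queries to $c$. The $\Omega(N)$ bound for 2D-Sperner gives the query bound. ∎

### 4.2 Reducing from the Pure-Circuit problem

In Pure-Circuit, each node is the output of exactly one gate, and each gate involves three distinct nodes. We must assign values in $\{0,1,\bot\}$ to the nodes, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). We simulate its gates by threshold functions, as is standard.

**Theorem 4.4.** When the numbers of agents and types are part of the input, MonotoneHousing is PPAD-complete for $\varepsilon=1/21600$. This holds even with identical preferences given by an explicitly listed piecewise-linear function.

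*Proof.* Let $\nu_\theta(t)$ be the truncation of $\frac12+5(\theta-t)$ to $[0,1]$. Introduce a variable for every node. For a NOR gate with inputs $u,v$ and output $w$, use
$$p_w=\min\{\nu_{0.5}(p_u),\nu_{0.5}(p_v)\}.$$
For a PURIFY gate with input $u$ and outputs $v,w$, use two new variables and the equations
$$p_{v'}=\nu_{0.3}(p_u),\quad p_v=\nu_{0.5}(p_{v'}),\quad p_{w'}=\nu_{0.7}(p_u),\quad p_w=\nu_{0.5}(p_{w'}).$$
This is a rank system with $H=3$ and $K_j=5$. Theorem 3.1 gives a market of the stated form, with errors $\kappa_j=0.1$.

Read a variable as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise. The NOR rule is then immediate. In a PURIFY gate, $v$ reads $0$ if $p_u\le0.2$ and reads $1$ if $p_u\ge0.4$. Likewise, $w$ reads $0$ if $p_u\le0.6$ and reads $1$ if $p_u\ge0.8$. So the PURIFY rule holds too. ∎

## 5 Membership in PPAD and an algorithm for four types

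Membership follows from the result of Lock et al. for Gale's model. We include a direct proof, using the labeling technique of Su (1999) and Deng et al. (2012).

**Proposition 5.1.** MonotoneHousing lies in PPAD.

*Proof.* Take the Kuhn triangulation of $[0,N]^{n-1}$ with $N=\lceil2n/\varepsilon\rceil$. At a vertex $v$, set $q_k=1-2v_k/N$ for $k<n$, and $q_n=0$. Color $v$ by a house that agent $1+(\sum_kv_k\bmod n)$ demands.

By (ii), color $k<n$ is absent where $v_k=0$, and color $n$ is absent where some $v_k=N$. Finding a cell with all $n$ colors under these boundary conditions is in PPAD (Papadimitriou, 1994). The vertices of a cell have consecutive coordinate sums, so they belong to distinct agents. Their prices are within $L_1$-distance $\varepsilon$ of each other, so such a cell gives an $\varepsilon$-equilibrium. ∎

### 5.1 The grid market

Let $B=\lceil\log_2(3n/\varepsilon)\rceil$ and $\delta=2^{-B}$. The *grid market* has utilities $\tilde u^i(j,\cdot)$ that interpolate $u^i(j,\cdot)$ linearly on $\delta\mathbb Z$. It satisfies (i) and (ii), because $1\in\delta\mathbb Z$. By the intermediate value theorem,
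$$\tilde u^i(j,t)=u^i(j,t')\quad\text{for some }t'\text{ with }|t'-t|\le\delta,\text{ where }t'=0\text{ if }t=0.\tag{4}$$

This already gives the upper bound in the last column of Table 1. The grid market has an exact equilibrium (Gale, 1984), in which houses of one type have equal prices and all price differences are below $1$. We can determine one by querying all grid points in $[-1,1]$. By (4), it is an $\varepsilon$-equilibrium of the original market. So $O(n^2m/\varepsilon)$ queries suffice for every $m$.

From now on there are at most four types. We make the number exactly four by adding types with $s_j=0$, whose utilities copy those of an existing type. We label the types so that $s_4\ge1$.

We work with type prices $p\in\mathbb R^3$ and set $p_4=0$. Let $D^i(p)$ be the set of types $j$ that maximize $\tilde u^i(j,p_{h(i)}-p_j)$. With the convention $e^4=0$, define the perturbed excess demand
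$$Z(p)=\sum_{i}\operatorname{conv}\{e^j: j\in D^i(p)\}-\big(s_1+\tfrac14,\ s_2+\tfrac14,\ s_3+\tfrac14\big).$$
Call $p$ *balanced* if $0\in Z(p)$. This means that the agents can be split fractionally among the types they demand, so that each type $j\le3$ receives mass $s_j+\frac14$ and type $4$ receives mass $s_4-\frac34$.

**Lemma 5.2.** Let $p$ be balanced.

(a) Some assignment gives every agent $i$ a house with type in $D^i(p)$.

(b) The graph on the four types that joins $j$ and $k$ whenever some $D^i(p)$ contains both is connected.

*Proof.* The mass received by a set $S$ of types is less than $\sum_{j\in S}s_j+1$. So at most $\sum_{j\in S}s_j$ agents have $D^i(p)\subseteq S$, and Hall's theorem gives (a). A connected component receives an integral mass, but no nonempty proper set of types does. This gives (b). ∎

**Lemma 5.3.** There is a polynomial-time test with $O(n)$ queries that, given $z\in\mathbb Q^3$, either returns an $\varepsilon$-equilibrium or correctly reports that no balanced $p$ has $\|p-z\|\le\delta$.

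*Proof.* For an agent $i$ and a type $j$, define transfers by $t_{h(i)}=0$ and, for $k\ne h(i)$,
$$t_k=z_{h(i)}-z_k+2\delta\ \text{ if }k=j,\qquad t_k=z_{h(i)}-z_k-2\delta\ \text{ if }k\ne j .$$
Call $j$ *acceptable* to $i$ if it maximizes $\tilde u^i(k,t_k)$ over $k$. The test looks for a perfect matching of agents to houses of acceptable types.

If $\|p-z\|\le\delta$, monotonicity makes every type in $D^i(p)$ acceptable. So by Lemma 5.2(a), the matching exists whenever such a $p$ is balanced.

Conversely, suppose a matching $\pi$ exists, and price each house of type $k$ at $z_k$. For agent $i$ and her assigned type, replace each $t_k$ by the $t'_k$ from (4). She demands $\pi(i)$ in the original market when houses of type $k$ cost $z_{h(i)}-t'_k$. This changes the prices by at most $3n\delta\le\varepsilon$ in $L_1$-distance. ∎

### 5.2 Systems of indifference equations

Define $\varphi^i_{jk}$ by $\tilde u^i(k,\varphi^i_{jk}(t))=\tilde u^i(j,t)$. By (i) and (ii), this is an increasing bijection of $\mathbb R$ with inverse $\varphi^i_{kj}$, and $|\varphi^i_{jk}(t)-t|<1$. Binary search on the grid evaluates it exactly with $O(B)$ queries.

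An agent $i$ who owns type $h$ is indifferent between types $j\ne k$ when
$$p_h-p_k=\varphi^i_{jk}(p_h-p_j).$$
We call $\{j,k\}$ the *edge* of this equation. If $h\in\{j,k\}$, the equation is *flat*, and it fixes $p_j-p_k$. Otherwise it has *support* $\{h,j,k\}$ and *links* the pairs $\{h,j\}$ and $\{h,k\}$.

A *tree system* is a set of three such equations whose edges form a spanning tree on the four types. There are $O(n^3)$ tree systems. By Lemma 5.2(b), every balanced point solves one of them.

A *track* is a $1$-Lipschitz map $\Gamma:\mathbb R\to\mathbb R^3$ together with a linear form $\lambda$ satisfying $|\lambda(p)|\le6\|p\|$. It *covers* $p$ if $p=\Gamma(\lambda(p))$.

**Lemma 5.4.** Every tree system satisfies one of the following.

(a) Two of its equations determine a track that covers all its solutions. The track can be evaluated exactly on $[-6,6]$ with $O(B^2)$ queries.

(b) For every $\ell\in[3]$ and $c\in[-1,1]$, we can compute with $O(B)$ queries a point that is the only possible solution with $p_\ell=c$.

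*Proof.* Call two equations *aligned* if they can be written as follows. There are price differences $d_1,d_2,d_3$ along the edges of some spanning tree, and each of $d_2,d_3$ is either constant or equal to $\varphi(d_1)$ or $-\varphi(-d_1)$ for an indifference map $\varphi$.

Aligned equations give (a). Let $\lambda=d_1+d_2+d_3$, and let $\Gamma(t)$ be the unique solution of the two equations with $\lambda=t$. The three differences are nondecreasing in $t$, so their absolute changes sum to the change in $t$. Each price is a signed sum of distinct $d_r$, so $\Gamma$ is $1$-Lipschitz. To evaluate $\Gamma(t)$, locate each nonconstant $d_r$ in a grid interval by binary search. This takes $O(B)$ evaluations of indifference maps. On these intervals the equations are linear, and we solve them exactly.

It remains to consider three cases.

*Case 1: some equation is flat.* Let $e$ be its edge, and take a second equation. If the second is flat, two different pairs have fixed differences. The same holds if its support contains $e$, because $e$ is not its edge and so is one of its linked pairs. We then complete the two fixed pairs to a spanning tree. Otherwise, $e$ and the two linked pairs already form a spanning tree. In each case the two equations are aligned.

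*Case 2: no equation is flat, and two equations with different supports link a common pair.* Their linked pairs form a spanning tree. Taking $d_1$ along the common pair shows that they are aligned.

*Case 3: neither case applies.* We claim that the three supports are distinct. Suppose two equations have the same support $S$. Their edges differ, so together they link all three pairs in $S$. The edge of the third equation must contain the type outside $S$. Its other two types lie in $S$ and form a linked pair. This is Case 2, a contradiction.

So no pair is linked twice, and the three equations link all six pairs of types. Given $p_\ell=c$, the equation that links $\{\ell,4\}$ determines all three prices in its support. The remaining type lies on the edge of some equation, which then determines its price. This gives (b). ∎

### 5.3 Finding a cut

A track may cross a plane very many times. The next lemma chooses a plane for which all crossings can be located.

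**Lemma 5.5.** Let $Q\subseteq[-1,1]^3$ be a rational box whose longest side has direction $\ell$. There is a deterministic polynomial-time procedure with $O(n^4B^4)$ queries that returns either an $\varepsilon$-equilibrium, or a value $c$ in the middle third of that side such that no balanced $p\in Q$ has $p_\ell=c$.

*Proof.* Let $w$ be the length of the side, and let $\eta_r=2^{-r}w/(3B)$. Consider the $O(n^2)$ tracks from Lemma 5.4(a). For $r=0,\dots,B$, we maintain a closed interval $J_r$ of length $(B-r)\eta_r$, and a list of parameter intervals of length $\eta_r$ for these tracks. The invariant is that whenever a track covers a point $p\in Q$ with $p_\ell\in J_r$, one of its listed intervals contains $\lambda(p)$.

Let $J_0$ be the middle third of the side. Each set $\lambda(Q)$ has length at most $6w=18B\eta_0$. So we can start with $O(n^2B)$ intervals.

In round $r$, delete an open interval of length $\eta_r$ from the center of $J_r$. Two closed parts of length $(B-r-1)\eta_{r+1}$ remain. Bisect every listed interval, and evaluate its track at the midpoint $t$ of each half. On that half, the coordinate $\Gamma_\ell$ stays in the window of length $\eta_{r+1}$ centered at $\Gamma_\ell(t)$. This window meets at most one of the two parts.

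Let $J_{r+1}$ be the part met by fewer windows, and keep only the halves whose windows meet it. The invariant is preserved, and the list does not grow.

After $B$ rounds, $J_B$ is a single point $c$, and $\eta_B\le\delta$. Collect the points $\Gamma(t)$ at the midpoints of the listed intervals. Add the point given by Lemma 5.4(b) for each remaining tree system. Every balanced $p\in Q$ with $p_\ell=c$ is within $\delta$ of one of these $O(n^2B+n^3)$ candidates. Apply Lemma 5.3 to all of them, and return $c$ if no test gives an equilibrium.

The rounds use $O(n^2B^2)$ evaluations of tracks, and the query bound follows. ∎

### 5.4 The algorithm

We use the topological degree for correspondences (Cellina and Lasota, 1969). Let $Z$ be upper hemicontinuous on a box $Q\subset\mathbb R^3$, with nonempty compact convex values and no zero on $\partial Q$. Then there is an integer $\deg(Z,Q)$ with these properties:

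- It equals the Brouwer degree when $Z$ is a function.
- If it is nonzero, then $Z$ has a zero in $Q$.
- It is additive when $Q$ is split along a cut that contains no zero.
- It is invariant under upper hemicontinuous homotopies with compact convex values and no zero on $\partial Q$.

**Theorem 5.6.** MonotoneHousing with at most four types can be solved in deterministic polynomial time. The algorithm evaluates utilities only at $O(n^5\log^5(n/\varepsilon))$ points.

*Proof.* **The initial box.** Let $Q_0=[-1,1]^3$. If $p_j=1$, nobody demands type $j$, so every element of $Z(p)$ has a negative $j$-th coordinate. If some $p_j=-1$, nobody demands type $4$, so every element of $Z(p)$ has coordinate sum $s_4-\frac34>0$. The map $p\mapsto(\frac12,\frac12,\frac12)-p$ satisfies the same sign conditions. The straight-line homotopy to it has no zero on $\partial Q_0$, so $\deg(Z,Q_0)=-1$.

**Bisection.** We maintain a box $Q$ of nonzero degree, starting with $Q_0$. Apply Lemma 5.5, and stop if it returns an equilibrium. Otherwise, split $Q$ along the cut and keep a part of nonzero degree. After $O(B)$ cuts, all sides have length at most $\delta$. The box contains a balanced point, so Lemma 5.3 returns an $\varepsilon$-equilibrium at its center. It remains to compute the degrees of the two parts.

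**Passing to an explicit market.** Let $S\subseteq\delta\mathbb Z$ consist of $0$, all transfers queried so far by the procedure of Lemma 5.5, and all their integer translates. Let $\hat u^i(j,\cdot)$ interpolate $u^i(j,\cdot)$ linearly on $S$. Since $S+1=S$, these utilities satisfy (i) and (ii).

For $\theta\in[0,1]$, consider the market with utilities $(1-\theta)\tilde u^i+\theta\hat u^i$. It satisfies (i) and (ii), is linear between grid points, and gives the same answers to all queries made by the procedure. On each earlier box, the procedure would therefore return the same cut for this market. By Lemma 5.5, the market has no balanced point on any cut made so far. It has none on $\partial Q_0$ either.

The boundaries of the two parts lie in the union of these sets. By homotopy invariance, we may compute their degrees from the excess demand $\hat Z$ of the market $\hat u$. Only transfers in $[-2,2]$ matter on $Q_0$, and $S$ has $O(n^4B^5)$ points in that range. We query all utilities at these points, which describes $\hat Z$ explicitly and accounts for the query bound.

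**Computing the degree.** Take the planes on which some transfer equals a point of $S\cap[-2,2]$, and the planes on which two linear pieces of an agent's utilities for different types agree. These polynomially many planes divide the box into polynomially many relatively open cells of dimensions $0$ to $3$. On each cell, $\hat Z$ is constant.

At a relative interior point of each cell, choose an element of $\hat Z$. Extend these choices affinely over the resulting barycentric subdivision to a map $\psi$. A simplex of the subdivision corresponds to a chain of cells. By upper hemicontinuity, all values of $\psi$ and $\hat Z$ on that simplex lie in the value of $\hat Z$ on the smallest cell of the chain. That value is convex, and it omits $0$ if the simplex lies on the boundary of the box.

So $\psi$ and $\hat Z$ have the same degree. The degree of $\psi$ is the signed number of boundary triangles whose images meet a generic ray from the origin, which is computable in polynomial time.

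Finally, each cut adds $O(B)$ bits to the coordinates of the box. The points and planes used above are obtained from these coordinates, and from utility values at grid points, by expressions of bounded size. All numbers therefore have polynomial length. ∎

## 6 Conclusion

Income effects from owning a house are enough to make competitive equilibrium PPAD-complete, with no externalities and with every agent preferring more money to less. Under assumptions (i) and (ii), five types of houses suffice for hardness, while four types admit a polynomial-time algorithm for any number of agents.

Three questions remain. First, our threshold is exact in the number of types but not in the number of agents: markets with 5 to 47 agents and at least five types are unresolved. Second, the query exponent for five types lies between $\frac15$ and $1$, and we do not know its value. Third, the markets of Theorem 4.3 have premiums that oscillate with wealth, and marginal utilities of money that vary by an exponential factor. It would be interesting to know whether a constant number of types remains hard when either feature is ruled out.
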